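# A Short Proof of the Large-Dimensional Characterization of Robust Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Linear discriminant analysis (LDA) can be protected against outliers by estimating the covariance matrix with a regularized Maronna M-estimator. Auguin, Morales-Jimenez and McKay showed that, for Gaussian data of large dimension, the resulting classifier has the same asymptotic error as ordinary regularized LDA, after a change of regularization parameter. We give a short, self-contained proof. We insert the regularized sample covariance matrix into the equation defining the M-estimator, and a deterministic comparison argument bounds the distance between the two estimators by the residual. It then suffices to show that the ridge leverages of the samples are nearly equal, which follows from rotational invariance, even after centering. We also find the exact range of the change of parameter. It is onto under the normalization used in the original examples, but not under all of the originally stated hypotheses.**

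Index Terms: *Discriminant analysis, M-estimators of scatter, comparison principle.*

## I. Introduction

When the number of variables is comparable to the number of training samples, LDA is usually run with a regularized sample covariance matrix (RSCM). The asymptotic error of this classifier, called RLDA, was computed in [2, 3]. Replacing the RSCM by a regularized M-estimator [4, 5] gives a robust classifier, called M-RLDA. The main theorem of Auguin, Morales-Jimenez and McKay [1, Theorem 1] states that the two have the same asymptotic error on clean data.

The difficulty is that the M-estimator is defined implicitly, through weights that depend on all the samples. Following [6, 7], the proof in [1] passes to leave-one-out distances, orders them, and controls the extreme ones by contradiction along subsequences. The decisive limit is imported from [7], where the samples are independent. Centering destroys independence, so a long series of moment estimates, adapted from [8], is needed to reach that setting. The error formula is then taken from [2].

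Other approaches exist for independent samples. Concentration of the weights was proved for Tyler's estimator and its regularized version in [9, 10], by perturbing around constant weights, and for wider classes of estimators and distributions in [11]. The closest in spirit to our argument is that of Louart and Couillet [12], who combine concentration of measure with a contraction property of the weight equations in a ratio-type semi-metric.

We also start from constant weights, but we compare matrices directly and never analyze the true weights. An elementary inequality, valid for any nonzero data vectors, reduces the problem to the explicit RSCM. This removes the leave-one-out matrices, the subsequences and the moment estimates for centering. We also prove what is needed about the RSCM, including the formula of [2], so that only three textbook facts about Gaussian vectors are quoted.

The individual techniques are classical. The comparison argument is the usual extremal-ratio argument for order-preserving subhomogeneous maps [13, 14]. The RSCM is treated by the Gaussian method of [15, 16], after the standard orthogonal reduction of centered data.

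Notation: $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the positive semidefinite order, and $\Phi$ is the standard normal distribution function. For matrices, $O(\cdot)$ and $o(\cdot)$ refer to the spectral norm. Dependence on the dimension $N$ is mostly suppressed.

## II. Linear Discriminant Analysis

### A. Model

The training samples $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^N$ are independent. Among them, $n_i\ge2$ belong to class $i\in\{0,1\}$ and have law $\mathcal N(\boldsymbol\mu_i,\mathbf C)$, where $\mathbf C\succeq\mathbf 0$ is nonzero. The priors are $\pi_0,\pi_1$. Let $\hat{\boldsymbol\mu}_i$ be the sample mean of class $i$, and let $\tilde{\mathbf y}_j$ be $\mathbf y_j$ minus the sample mean of its class. Almost surely, every $\tilde{\mathbf y}_j$ is nonzero. For $\beta\ge0$, put

$$m=n-2,\qquad \hat{\mathbf R}=\frac1m\sum_{j=1}^n\tilde{\mathbf y}_j\tilde{\mathbf y}_j^{\mathrm T},\qquad \mathbf Q=(\mathbf I+\beta\hat{\mathbf R})^{-1}.$$

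RLDA estimates the inverse covariance by $\mathbf Q/\kappa$, with $\kappa>0$. The assumptions are those of [1].

**Assumption 1.** $N/n\to c\in(0,\infty)$ and $n_i/n\to\pi_i\in(0,1)$.

**Assumption 2.** $\|\mathbf C\|$ and $\|\boldsymbol\mu\|$ are bounded, where $\boldsymbol\mu=\boldsymbol\mu_0-\boldsymbol\mu_1$.

**Assumption 3.** The empirical eigenvalue distribution $\nu_N$ of $\mathbf C$ converges weakly to some $\nu$ with $\nu((0,\infty))>0$.

### B. Classification error

Write $\mathbf a_i=\boldsymbol\mu_i-(\hat{\boldsymbol\mu}_0+\hat{\boldsymbol\mu}_1)/2$ and $\mathbf b=\hat{\boldsymbol\mu}_0-\hat{\boldsymbol\mu}_1$, and set

$$G_i(\mathbf H)=\mathbf a_i^{\mathrm T}\mathbf H\mathbf b,\qquad D(\mathbf H)=\mathbf b^{\mathrm T}\mathbf H\mathbf C\mathbf H\mathbf b.$$

Given the training data, the rule that uses $\mathbf H/\kappa$ as inverse covariance misclassifies a point of class $i$ with probability

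$$\epsilon_i^{\rm LDA}(\mathbf H/\kappa)=\Phi\left(\frac{(-1)^{i+1}G_i(\mathbf H)+(-1)^i\kappa\log(\pi_1/\pi_0)}{\sqrt{D(\mathbf H)}}\right).\tag{1}$$

Let $\delta$ be the unique positive solution of

$$\delta=\frac1n\operatorname{Tr}[\mathbf C\mathbf T],\qquad \mathbf T=(\mathbf I+\theta\mathbf C)^{-1},\qquad\theta=\frac{\beta}{1+\beta\delta}.\tag{2}$$

Define $\bar\epsilon_i^{\rm RLDA}(\kappa,\beta)$ as the right-hand side of (1) with $G_i$ and $D$ replaced by

$$\begin{aligned}\bar G_i&=\frac{(-1)^i}{2}\boldsymbol\mu^{\mathrm T}\mathbf T\boldsymbol\mu-\frac{n\delta}{2}\Big(\frac1{n_0}-\frac1{n_1}\Big),\\ \bar D&=\frac{\boldsymbol\mu^{\mathrm T}\mathbf C\mathbf T^2\boldsymbol\mu+(\frac1{n_0}+\frac1{n_1})\operatorname{Tr}[\mathbf C^2\mathbf T^2]}{\Delta},\end{aligned}$$

where

$$\Delta=1-\frac{\theta^2}{n}\operatorname{Tr}[\mathbf C^2\mathbf T^2]=\frac{1+\frac\beta n\operatorname{Tr}[\mathbf C\mathbf T^2]}{1+\beta\delta}\in(0,1].\tag{3}$$

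The second equality follows from $\theta\mathbf C\mathbf T=\mathbf I-\mathbf T$.

For fixed $\beta$, the next result is due to [2, 3]. We need $\beta$ to vary with $N$, and give a proof in Section V-B.

**Proposition 1.** *Under Assumptions 1 and 2, let $\beta=\beta_N\ge0$ be deterministic and bounded. Almost surely, $\|\mathbf a_i\|$ and $\|\mathbf b\|$ are bounded, $G_i(\mathbf Q)-\bar G_i\to0$, and $D(\mathbf Q)-\bar D\to0$.*

### C. Leverages of the training samples

The ridge leverage of sample $j$ is $\ell_j=\frac\beta m\tilde{\mathbf y}_j^{\mathrm T}\mathbf Q\tilde{\mathbf y}_j$. To describe its asymptotic value, define for $a\in[0,1]$

$$f_\beta(a)=a-\frac cN\operatorname{Tr}\left[\mathbf I-(\mathbf I+\beta(1-a)\mathbf C)^{-1}\right].$$

We have $f_\beta(0)\le0$, $f_\beta(1)=1$ and $f_\beta'\ge1$. Hence $f_\beta$ has a unique zero $\ell(\beta)\in[0,1)$, which is positive when $\beta>0$, and

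$$|a-\ell(\beta)|\le|f_\beta(a)|.\tag{4}$$

**Lemma 1** (Equal leverages). *Under the hypotheses of Proposition 1, almost surely, $\|\hat{\mathbf R}\|$ is bounded and $\max_j|\ell_j-\ell(\beta)|\to0$.*

The proof is in Section V-A.

## III. Robust LDA with Regularized M-Estimators

Let $u:(0,\infty)\to(0,\infty)$ be continuous and nonincreasing. Suppose that $\phi(x)=xu(x)$ is nondecreasing, with limit $\phi_\infty\le1/c$ at infinity. For $\rho\in(0,1]$, the estimator $\hat{\mathbf C}(\rho)$ is the positive definite solution of

$$\mathbf M=F(\mathbf M)+\rho\mathbf I,\qquad F(\mathbf M)=\frac{1-\rho}{m}\sum_{j=1}^nu\Big(\frac1N\tilde{\mathbf y}_j^{\mathrm T}\mathbf M^{-1}\tilde{\mathbf y}_j\Big)\tilde{\mathbf y}_j\tilde{\mathbf y}_j^{\mathrm T}.\tag{5}$$

The function $g(x)=x/(1-c(1-\rho)\phi(x))$ is an increasing bijection of $(0,\infty)$. As in [1], put $v=u\circ g^{-1}$ and

$$\beta_\rho=\frac{1-\rho}{\rho}v(\gamma),$$

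where $\gamma>0$ solves

$$\gamma=\frac1N\operatorname{Tr}\left[\mathbf C\left(\frac{(1-\rho)v(\gamma)}{1+c(1-\rho)v(\gamma)\gamma}\mathbf C+\rho\mathbf I\right)^{-1}\right].\tag{6}$$

We call $\rho$ *admissible* if $(1-\rho)\phi(0^+)<\nu((0,\infty))$. The hypotheses of [1] require $u$ to be bounded. In that case $\phi(0^+)=0$, so every $\rho\in(0,1]$ is admissible.

We allow unbounded $u$ in order to include Tyler's weight $1/(cx)$, which [1] also uses. For this weight and $\nu(\{0\})=0$, admissibility means $\rho>1-c$. Multiplying (5) by $\mathbf M^{-1}$ and taking traces shows that no estimator exists otherwise.

### A. Asymptotic performance

The main step is the following deterministic bound.

**Lemma 2** (Comparison with the RSCM). *Let $\rho\in(0,1)$, $x>0$ and $\beta=(1-\rho)u(x)/\rho$. For any nonzero vectors $\tilde{\mathbf y}_j$, put*

$$d_j=\frac1{\rho N}\tilde{\mathbf y}_j^{\mathrm T}\mathbf Q\tilde{\mathbf y}_j,\qquad\eta=\beta\|\hat{\mathbf R}\|\max_j\Big|\frac{x}{d_j}-1\Big|.$$

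*If $\eta<1$, then (5) has exactly one positive definite solution, and*

$$\|\rho\hat{\mathbf C}(\rho)^{-1}-\mathbf Q\|\le\eta.$$

*Proof.* Let $\mathbf A,\mathbf B$ be positive definite. The function $u$ is nonincreasing, and $u(d/t)\le tu(d)$ for $t\ge1$ because $\phi$ is nondecreasing. Therefore

$$\mathbf A\preceq t\mathbf B,\quad t\ge1\quad\Longrightarrow\quad F(\mathbf A)\preceq tF(\mathbf B).\tag{7}$$

We claim that, for $p\ge q>0$,

$$\mathbf A-F(\mathbf A)\preceq p\mathbf I,\quad\mathbf B-F(\mathbf B)\succeq q\mathbf I\quad\Longrightarrow\quad\mathbf A\preceq\frac pq\mathbf B.\tag{8}$$

Let $t$ be the least number with $\mathbf A\preceq t\mathbf B$. We may assume $t>1$. Then (7) gives

$$t\mathbf B-\mathbf A\succeq tF(\mathbf B)-F(\mathbf A)+(tq-p)\mathbf I\succeq(tq-p)\mathbf I.$$

The left-hand side is singular by the choice of $t$. So $tq\le p$, which proves (8).

Now insert $\mathbf S=\rho\mathbf Q^{-1}$ into (5). The residual is

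$$\mathbf S-F(\mathbf S)-\rho\mathbf I=\frac{\rho\beta}{m}\sum_j\Big(1-\frac{u(d_j)}{u(x)}\Big)\tilde{\mathbf y}_j\tilde{\mathbf y}_j^{\mathrm T}.$$

By the monotonicity of $u$ and $\phi$, the ratio $u(d_j)/u(x)$ lies between $1$ and $x/d_j$. Thus

$$(1-\eta)\rho\mathbf I\preceq\mathbf S-F(\mathbf S)\preceq(1+\eta)\rho\mathbf I.$$

For any solution $\hat{\mathbf C}$, two applications of (8) give $(1-\eta)\hat{\mathbf C}\preceq\mathbf S\preceq(1+\eta)\hat{\mathbf C}$. Inverting yields $-\eta\mathbf Q\preceq\rho\hat{\mathbf C}^{-1}-\mathbf Q\preceq\eta\mathbf Q$, and the bound follows from $\|\mathbf Q\|\le1$.

Uniqueness is (8) with $p=q=\rho$. For existence, start from $\mathbf M_0=\rho\mathbf I$ and iterate $\mathbf M_{k+1}=F(\mathbf M_k)+\rho\mathbf I$. The iterates increase by (7), so $\mathbf M_k-F(\mathbf M_k)\preceq\rho\mathbf I$. By (8) they are bounded by $\mathbf S/(1-\eta)$, and hence converge to a solution. □

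The next lemma says that (6) selects the value of $x$ that matches the asymptotic value of the $d_j$.

**Lemma 3** (The matching parameter). *Let $\rho\in(0,1)$.*

*(i) Equation (6) has at most one solution, and exactly one if $u$ is bounded.*

*(ii) For $\beta>0$, the parameter $\beta_\rho$ exists and equals $\beta$ if and only if*

$$\ell(\beta)=c(1-\rho)\,\phi\Big(\frac{\ell(\beta)}{c\rho\beta}\Big).\tag{9}$$

*(iii) If Assumption 3 holds and $\rho$ is admissible, then for large $N$ the parameter $\beta_\rho$ exists and is bounded, and $\ell(\beta_\rho)$ is bounded away from zero.*

*Proof.* Substitute $\gamma=g(x)$, and put $a=c(1-\rho)\phi(x)\in(0,1)$ and $b=(1-\rho)u(x)/\rho$. Then $a=c\rho bx$, and (6) becomes

$$\frac{x}{1-a}=\frac1{\rho N}\operatorname{Tr}\left[\mathbf C(\mathbf I+b(1-a)\mathbf C)^{-1}\right].\tag{10}$$

(i) Dividing (10) by its left-hand side gives $J_N(x)=1$, where

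$$J_N(x)=\int\frac{t\,\nu_N(dt)}{(1-\rho)\phi(x)t+\rho g(x)}.$$

This function is continuous, strictly decreasing, and tends to $0$ at infinity. If $u$ is bounded, then $J_N(0^+)=\infty$.

(ii) Multiplying (10) by $c\rho b(1-a)$ shows that it is equivalent to $a=\ell(b)$. At a solution, $b=\beta_\rho$ and $x=\ell(b)/(c\rho b)$, which gives (9). Conversely, if (9) holds, the choice $x=\ell(\beta)/(c\rho\beta)$ gives $a=\ell(\beta)$ and $b=\beta$, so it solves (10).

(iii) Define $J$ like $J_N$, with $\nu$ in place of $\nu_N$. By admissibility and monotone convergence, $J(x_0)>1$ for some $x_0>0$. The integrand is bounded and continuous in $t\ge0$, so $J_N(x_0)>1$ for large $N$. The root of $J_N=1$ then exists and exceeds $x_0$. Consequently $\beta_\rho\le u(x_0)/\rho$ and $\ell(\beta_\rho)\ge c(1-\rho)\phi(x_0)$. □

**Theorem 1** (Asymptotic error of M-RLDA).

*(a) Let Assumptions 1–3 hold and let $\rho\in(0,1]$ be admissible, which is automatic for bounded $u$. Almost surely, $\hat{\mathbf C}(\rho)$ exists and is unique for large $N$, and for every $\kappa>0$ and $i\in\{0,1\}$,*

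$$\epsilon_i^{\rm LDA}\Big(\frac\rho\kappa\hat{\mathbf C}(\rho)^{-1}\Big)-\bar\epsilon_i^{\rm RLDA}(\kappa,\beta_\rho)\to0.$$

*In particular, the error of M-RLDA, which uses $\hat{\mathbf C}(\rho)^{-1}$, has deterministic equivalent $\bar\epsilon_i^{\rm RLDA}(\rho,\beta_\rho)$.*

*(b) For each $N$, the map $\rho\mapsto\beta_\rho$, defined wherever (6) is solvable, is one-to-one with range $\{\beta\ge0:\ell(\beta)<c\phi_\infty\}$. It is onto $[0,\infty)$ if and only if*

$$\phi_\infty\ge\min\{1/c,\ \operatorname{rank}(\mathbf C)/N\}.\tag{11}$$

*In particular, it is onto when $\phi_\infty=1/c$.*

*Proof.* (a) Put $\beta=\beta_\rho$ and $\mathbf H=\rho\hat{\mathbf C}(\rho)^{-1}$. If $\rho=1$, then $\beta=0$ and $\mathbf H=\mathbf Q=\mathbf I$. Otherwise let $x=\ell(\beta)/(c\rho\beta)$. By (9), $\beta=(1-\rho)u(x)/\rho$, as Lemma 2 requires. By Lemmas 1 and 3(iii), almost surely, $\beta\|\hat{\mathbf R}\|$ is bounded and

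$$\frac{x}{d_j}=\frac{N}{cm}\cdot\frac{\ell(\beta)}{\ell_j}\to1\quad\text{uniformly in }j.$$

Thus $\eta\to0$, and Lemma 2 gives existence, uniqueness and $\|\mathbf H-\mathbf Q\|\to0$.

Since $\mathbf a_i$, $\mathbf b$, $\mathbf C$ and $\mathbf Q$ are bounded, Proposition 1 now gives $G_i(\mathbf H)-\bar G_i\to0$ and $D(\mathbf H)-\bar D\to0$. Moreover, $\bar G_i$ is bounded, and

$$\bar D\ge\frac{4\operatorname{Tr}[\mathbf C^2]}{n(1+\beta\|\mathbf C\|)^2}$$

is bounded away from zero by Assumption 3. The claim follows from (1).

(b) The value $\beta=0$ is taken exactly at $\rho=1$. Fix $\beta>0$. As $\rho$ runs through $(0,1)$, the right-hand side of (9) decreases continuously and strictly from $c\phi_\infty$ to $0$. So $\beta$ has exactly one preimage if $\ell(\beta)<c\phi_\infty$, and none otherwise.

Let $\ell_\infty=\min\{1,c\operatorname{rank}(\mathbf C)/N\}$. The equation $f_\beta(\ell(\beta))=0$ shows that $\ell(\beta)<\ell_\infty$ for all $\beta$. If $\sup_\beta\ell(\beta)<1$, then $\beta(1-\ell(\beta))\to\infty$ as $\beta\to\infty$, and the same equation gives $\ell(\beta)\to c\operatorname{rank}(\mathbf C)/N$. In either case $\sup_\beta\ell(\beta)=\ell_\infty$, which proves the criterion (11). □

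**Remark 1.** Four normalizations are printed inconsistently in [1], and we have read them as follows.

- The factor $1/N$ in (5) is missing from [1, Eq. (10)], but is used in the proofs there and in [7].
- The equation for $\delta$ in [1, Proposition 1] has $1/N$ in place of $1/n$. Computing $\mathbb E\,G_i(\mathbf I)$ shows that $1/n$ is correct.
- The same proposition inverts the ratio of priors. We follow [1, Eq. (6)].
- M-RLDA is introduced in [1] with $\hat{\mathbf C}(\rho)^{-1}$, but its error is displayed with $\rho\hat{\mathbf C}(\rho)^{-1}$. Theorem 1 covers both, through $\kappa=\rho$ and $\kappa=1$. They agree for equal priors.

**Remark 2.** The hypotheses of [1] allow nonnegative $u$. By the monotonicity of $u$ and $\phi$, such a function is either positive or identically zero. If $u\equiv0$, then $\beta_\rho=0$ and $\rho\hat{\mathbf C}(\rho)^{-1}=\mathbf I$, so part (a) holds as in the case $\rho=1$.

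### B. Range of the regularization parameter

In [1, Theorem 1], the map $\rho\mapsto\beta_\rho$ is said to be onto without condition (11). The condition cannot be dropped. Take $c=1$, $\mathbf C=\mathbf I$ and $u(x)=\frac12\min\{1,1/x\}$, which satisfy all the hypotheses of [1]. The equation $f_\beta(\ell)=0$ reads $\beta=\ell/(1-\ell)^2$, and $c\phi_\infty=1/2$, so the range is $[0,2)$. The argument in [1] relies on $\gamma$ staying bounded as $\rho\to0$, whereas here $\gamma=(1-\ell(\beta_\rho))/\rho>1/(2\rho)$.

The two weights actually used in [1] have $\phi_\infty=1/c$ and are unaffected. For them, (9) gives the inverse map explicitly:

$$\begin{aligned}u(x)&=\tfrac1{cx}:&\rho&=1-\ell(\beta),\\ u(x)&=\tfrac1c\min\{1,\tfrac1x\}:&\rho&=\min\Big\{1-\ell(\beta),\ \frac1{1+c\beta}\Big\}.\end{aligned}$$

## IV. Conclusions

The equivalence of M-RLDA and RLDA rests on two facts. Nearly equal leverages make the RSCM an approximate solution of the M-estimating equation, and the term $\rho\mathbf I$ forces an approximate solution to be close to the exact one. The second fact is deterministic, so it applies to any data model in which the leverages can be controlled. The auxiliary statements of [1] on uniformity in $\rho$ and on non-Gaussian data are not part of its main theorem, and we have not treated them.

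## V. Appendix

We use three standard facts.

- **(G1)** If $\mathbf z$ is a standard Gaussian vector and $h$ is $K$-Lipschitz, then $\mathbb P(|h(\mathbf z)-\mathbb Eh(\mathbf z)|>t)\le2e^{-t^2/(2K^2)}$ [17].
- **(G2)** If $\mathbf w\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ and $h$ is smooth, with $h$ and $\nabla h$ polynomially bounded, then $\mathbb E[\mathbf wh(\mathbf w)]=\boldsymbol\Sigma\,\mathbb E[\nabla h(\mathbf w)]$ [16].
- **(G3)** An $N\times m$ matrix $\mathbf Z$ of independent standard Gaussians satisfies $\mathbb E\|\mathbf Z\|\le\sqrt N+\sqrt m$ [18].

### A. Proof of Lemma 1

*Centering.* Let the columns of $\mathbf U\in\mathbb R^{n\times m}$ be an orthonormal basis of the orthogonal complement of the two class indicator vectors. With $\mathbf Y=[\mathbf y_1,\dots,\mathbf y_n]$, put

$$\mathbf W=\mathbf Y\mathbf U/\sqrt m=\mathbf C^{1/2}\mathbf Z/\sqrt m.$$

Here $\mathbf Z$ is an $N\times m$ standard Gaussian matrix, independent of the sample means. The centered data matrix is $\mathbf Y\mathbf U\mathbf U^{\mathrm T}$. Hence $\hat{\mathbf R}=\mathbf W\mathbf W^{\mathrm T}$, which is almost surely bounded by (G1) and (G3).

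If $\mathbf r_j^{\mathrm T}$ is row $j$ of $\mathbf U$, then $\tilde{\mathbf y}_j=\sqrt m\,\mathbf W\mathbf r_j$, and $\|\mathbf r_j\|^2=1-1/n_i$ for $j$ in class $i$. Thus

$$\ell_j=\mathbf r_j^{\mathrm T}\mathbf L\mathbf r_j,\qquad\mathbf L=\beta\mathbf W^{\mathrm T}\mathbf Q\mathbf W=\mathbf I_m-(\mathbf I_m+\beta\mathbf W^{\mathrm T}\mathbf W)^{-1}.$$

The law of $\mathbf W$ is invariant under right multiplication by orthogonal matrices. Therefore $\mathbb E\mathbf L=\bar\ell\,\mathbf I_m$ for some $\bar\ell\in[0,1]$.

*Concentration.* We have

$$d\mathbf Q=-\beta\mathbf Q(d\mathbf W\,\mathbf W^{\mathrm T}+\mathbf W\,d\mathbf W^{\mathrm T})\mathbf Q.\tag{12}$$

Since $\|\mathbf Q\|\le1$ and $\|\sqrt\beta\,\mathbf Q\mathbf W\|\le1/2$, this gives $\|d\mathbf Q\|\le\sqrt\beta\,\|d\mathbf W\|$. The same bound holds for $d\mathbf L$, on transposing $\mathbf W$.

Let $\mathbf M$ be one of $\mathbf Q$, $\mathbf Q\mathbf C\mathbf Q$, $\mathbf L$, and let $\mathbf B$ be deterministic with bounded nuclear norm. Then $\operatorname{Tr}[\mathbf B\mathbf M]$ is an $O(n^{-1/2})$-Lipschitz function of $\mathbf Z$. By (G1), for some constant $K$,

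$$\mathbb P\big(|\operatorname{Tr}[\mathbf B(\mathbf M-\mathbb E\mathbf M)]|>t\big)\le2e^{-nt^2/K}.\tag{13}$$

Take $\mathbf M=\mathbf L$ and $\mathbf B=\mathbf r_j\mathbf r_j^{\mathrm T}$. A union bound and the Borel–Cantelli lemma give $\max_j|\ell_j-\bar\ell|\to0$ almost surely.

*The common value.* For use in Section V-B, we include a parameter $s$ with $|s|\,\|\mathbf C\|\le1/2$, and put

$$\mathbf Q_s=(\mathbf I-s\mathbf C+\beta\hat{\mathbf R})^{-1},\qquad\mathbf V_s=\beta\hat{\mathbf R}\mathbf Q_s=\mathbf I-(\mathbf I-s\mathbf C)\mathbf Q_s.$$

For a column $\mathbf w$ of $\mathbf W$, (G2) and (12), which also holds for $\mathbf Q_s$, give

$$\mathbb E[\mathbf w\mathbf w^{\mathrm T}\mathbf Q_s]=\frac1m\mathbf C\,\mathbb E\big[(1-\beta\mathbf w^{\mathrm T}\mathbf Q_s\mathbf w)\mathbf Q_s-\beta\mathbf Q_s\mathbf w\mathbf w^{\mathrm T}\mathbf Q_s\big].$$

Summing over the columns and multiplying by $\beta$, we obtain

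$$\mathbb E\mathbf V_s=\beta\mathbf C\,\mathbb E\Big[\Big(1-\frac1m\operatorname{Tr}\mathbf V_s\Big)\mathbf Q_s\Big]-\frac\beta m\mathbf C\,\mathbb E[\mathbf Q_s\mathbf V_s].\tag{14}$$

The last term and its derivative in $s$ are $O(1/n)$, because $\|\mathbf Q_s\|\le2$ and $\partial_s\mathbf Q_s=\mathbf Q_s\mathbf C\mathbf Q_s$.

Set $s=0$, so that $\mathbf V_0=\mathbf I-\mathbf Q$. The scalar $\frac1m\operatorname{Tr}\mathbf V_0=\frac1m\operatorname{Tr}\mathbf L$ has mean $\bar\ell$, and by (13) its mean absolute deviation is $o(1)$. Thus (14) reads $\mathbf I-\mathbb E\mathbf Q=\beta(1-\bar\ell)\mathbf C\,\mathbb E\mathbf Q+o(1)$, that is,

$$\mathbb E\mathbf Q=(\mathbf I+\beta(1-\bar\ell)\mathbf C)^{-1}+o(1).\tag{15}$$

Inserting this into $\bar\ell=\frac1m\operatorname{Tr}[\mathbf I-\mathbb E\mathbf Q]$ gives $f_\beta(\bar\ell)\to0$. By (4), $\bar\ell-\ell(\beta)\to0$. □

### B. Proof of Proposition 1

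*The mean of $\mathbf Q$.* Put $a=\beta\delta/(1+\beta\delta)$. Then $\theta=\beta(1-a)$, and (2) gives $a=\frac1n\operatorname{Tr}[\mathbf I-\mathbf T]$. This is the equation $f_\beta(a)=0$ with $N/n$ in place of $c$. (For $\beta>0$ the substitution is reversible, which confirms that $\delta$ exists and is unique.) Hence $f_\beta(a)\to0$, and $a-\bar\ell\to0$ by (4). Together with (15), this yields

$$\beta(1-\bar\ell)=\theta+o(1),\qquad\mathbb E\mathbf Q=\mathbf T+o(1).\tag{16}$$

*The mean of $\mathbf P=\mathbf Q\mathbf C\mathbf Q$.* Differentiating the exact identity (14) at $s=0$ gives

$$\mathbb E[\mathbf C\mathbf Q-\mathbf P]=\beta\mathbf C\,\mathbb E\Big[\Big(1-\frac1m\operatorname{Tr}\mathbf L\Big)\mathbf P-\frac1m\operatorname{Tr}[\mathbf C\mathbf Q-\mathbf P]\,\mathbf Q\Big]+o(1).$$

By (13), both normalized traces may be replaced by their means. Using (16), we get

$$\mathbb E\mathbf P=\xi\,\mathbf C\mathbf T^2+o(1),\qquad\xi=1+\frac\beta m\mathbb E\operatorname{Tr}[\mathbf C\mathbf Q-\mathbf P]=O(1).$$

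Substituting the first relation into the second gives $\xi=1+\beta\delta-\xi\frac\beta n\operatorname{Tr}[\mathbf C\mathbf T^2]+o(1)$. By (3), $\xi=1/\Delta+o(1)$, so

$$\mathbb E\mathbf P=\mathbf C\mathbf T^2/\Delta+o(1).\tag{17}$$

*The sample means.* Write $\hat{\boldsymbol\mu}_i=\boldsymbol\mu_i+\mathbf C^{1/2}\mathbf z_i/\sqrt{n_i}$, where $\mathbf z=(\mathbf z_0,\mathbf z_1)\in\mathbb R^{2N}$ is standard Gaussian and independent of $\mathbf W$. By (G1), $\|\mathbf z\|=O(\sqrt N)$ almost surely, so $\mathbf a_i$ and $\mathbf b$ are bounded. Given $\mathbf W$, the means of $G_i(\mathbf Q)$ and $D(\mathbf Q)$ are $\operatorname{Tr}[\mathbf B_i\mathbf Q]$ and $\operatorname{Tr}[\mathbf B\mathbf P]$, where

$$\mathbf B_i=\frac{(-1)^i}2\boldsymbol\mu\boldsymbol\mu^{\mathrm T}-\frac12\Big(\frac1{n_0}-\frac1{n_1}\Big)\mathbf C,\qquad\mathbf B=\boldsymbol\mu\boldsymbol\mu^{\mathrm T}+\Big(\frac1{n_0}+\frac1{n_1}\Big)\mathbf C.$$

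These matrices have bounded nuclear norm. By (13), (16) and (17), the two conditional means are almost surely within $o(1)$ of $\operatorname{Tr}[\mathbf B_i\mathbf T]=\bar G_i$ and $\operatorname{Tr}[\mathbf B\mathbf C\mathbf T^2]/\Delta=\bar D$.

Finally, given $\mathbf W$, each of $G_i(\mathbf Q)$ and $D(\mathbf Q)$ is a quadratic polynomial in $\mathbf z$. Uniformly in $\mathbf W$, its quadratic part has spectral norm $O(1/n)$ and its linear part has norm $O(n^{-1/2})$. After a rotation of $\mathbf z$, its deviation from the conditional mean is

$$\sum_{k=1}^{2N}\big(s_k(z_k^2-1)+t_kz_k\big),\qquad\text{with }\sum_k(s_k^2+t_k^2)=O(1/n).$$

The terms are independent and centered, so the sum has fourth moment $O(n^{-2})$. By Markov's inequality and the Borel–Cantelli lemma, it tends to zero almost surely. □
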